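\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\SEQ}{\mbox{\sc Sequence}}
\newcommand{\dist}{\mathrm{dist}}
\begin{document}

\title{Distance-Based Propagators for the SEQUENCE Constraint:\\
Near-Linear Time per Branch for Small $u-l$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \SEQ\ constraint on $n$ Boolean variables requires between $l$ and $u$ ones among any $k$ consecutive variables. Maher, Narodytska, Quimper and Walsh maintain domain consistency on it in $O(n^2)$ time per search branch. We give a deterministic propagator that needs $O(n(u-l+1)\log^5 n)$ time per branch, for every $k$ and every order of assignments. This is optimal up to logarithmic factors when $u-l$ is at most polylogarithmic. The propagator maintains exact distances in a grid with small positive and negative arc lengths. For unrestricted $l$ and $u$, we give a second propagator. After near-linear preprocessing, it takes $\tilde O(n^{2/3})$ worst-case time for each variable that is assigned or pruned.
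\end{abstract}

\section{Introduction}

Many propagators store one solution of their constraint and repair it when a domain changes. The flow-based propagator of Maher {\it et al.}~\cite{MNQW} for the \SEQ\ constraint is an example. It spends $O(n)$ time per assignment on repairing a flow and recomputing strongly connected components, and hence $O(n^2)$ time along a branch.

Here we store distances instead. We draw the constraint as a grid on a cylinder, cut the grid recursively into discs, and maintain the distances between the boundary vertices of each disc. Two ideas make this cheap. A potential function shows that a sparse description of these distances changes rarely. A change of basis lets us join two discs with products of Monge matrices, although shortest paths may cross between the discs many times.

The result is a deterministic bound of $O(n(u-l+1)\log^5 n)$ per branch (Theorem~\ref{t:main}). It is near-linear when the gap $u-l$ is at most polylogarithmic, whatever the window length. Small gaps are the difficult case in the experiments of~\cite{MNQW}, where the hard instances have gap 1 and the easy ones have gap 5. For large gaps we do not obtain a near-linear bound. We do show, for all parameters, that the worst-case time per assigned or pruned variable can be made sublinear (Theorem~\ref{t:worst}).

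\section{Background}

A constraint is \emph{domain consistent} (\emph{DC}) if each value in each domain occurs in a solution of the constraint within the current domains. Along a branch, variables are fixed in an order unknown to the propagator. After each assignment it must report failure or remove all unsupported values. The cost of a branch includes initialization. To backtrack we undo a log of memory writes, which costs no more than making them. We use a RAM with $O(\log n)$-bit words, and $\tilde O$ hides powers of $\log n$.

An edge $(p,q)$ with integer \emph{bounds} $[a,b]$ requires a vertex labelling $y$ to satisfy $a\le y(q)-y(p)\le b$. We represent it by an arc $p\to q$ of length $b$ and an arc $q\to p$ of length $-a$. A connected graph of such edges has a feasible labelling iff it has no negative cycle. In that case the maximum of $y(q)-y(p)$ is $\dist(p,q)$, and the integer labelling $\dist(p,\cdot)$ attains it.

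Matrices have integer entries and are indexed from 0. The \emph{coefficients} of $A$ are
\[
A^\square(i,j)=A(i,j)-A(i-1,j)-A(i,j-1)+A(i-1,j-1),
\]
where entries with index $-1$ are zero. For $i,j\ge1$, these four positions form a \emph{cell}, whose \emph{mass} is $-A^\square(i,j)$. The cells between two consecutive rows, or two consecutive columns, form a \emph{strip}. The matrix is \emph{Monge} if no mass is negative. The product $(A\otimes B)(x,y)=\min_m(A(x,m)+B(m,y))$ of two Monge matrices is Monge (see, e.g.,~\cite{Tiskin}). We write $z^+=\max(z,0)$ and $z^-=\min(z,0)$. These operations, absolute values and minima act on matrices entrywise.

\section{The \SEQ\ Constraint}

For $0\le l\le u\le k\le n$, the constraint $\SEQ(l,u,k,[X_1,\dots,X_n])$ on 0/1 variables holds iff
\[
l\le X_{i+1}+\dots+X_{i+k}\le u\qquad(0\le i\le n-k).
\]
It is due to Beldiceanu and Contejean~\cite{BC}. The version that counts values from a given set reduces to this one by channelling, with no loss of pruning~\cite{MNQW}.

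Van Hoeve {\it et al.}~\cite{HPRS} gave \emph{DC} algorithms with running times $O(n2^k)$ and $O(n^3)$. Brand {\it et al.}~\cite{BNQSW} used difference constraints on prefix sums to reach $O(n^2\log n)$ per branch. Maher {\it et al.}~\cite{MNQW} reduced this to $O(n^2)$, the best published bound for general $k$ that we know of. Dalmau~\cite{Dalmau} extended the flow formulation to other conjunctions of counting constraints.

General graph algorithms have since become much faster. Chen {\it et al.}~\cite{CKLMP} and van den Brand {\it et al.}~\cite{BCKLMPS} solve threshold flow problems and maintain strongly connected components in almost-linear total time, under insertions and under deletions respectively. Their methods do not need a small gap. However, their overheads exceed every power of $\log n$. For example, the deterministic overhead in~\cite{BCKLMPS} is $e^{O(\log^{5/6}n\log\log n)}$. Wice~\cite{Wice} gave a near-linear flow algorithm that is static and randomized. In planar graphs with positive lengths, Das {\it et al.}~\cite{DPW} maintain exact distances in $\tilde O(\sqrt n)$ time per length decrease.

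We borrow several tools. Boundary distances and their Monge structure were exploited by Fakcharoenphol and Rao~\cite{FR}, and distances outside a piece are used in~\cite{BSW}. Italiano {\it et al.}~\cite{IKLS} maintain planar reachability by allowing each piece a total time about quadratic in its boundary, and we aim for the same budget. Storing Monge matrices sparsely and multiplying them by halving the middle index is Tiskin's method~\cite{Tiskin}, generalized in~\cite{GGK}. Charalampopoulos {\it et al.}~\cite{CKM} apply it to dynamic acyclic grids. Our potential is a variant of the number of inversions of a permutation.

\section{A Grid Encoding of the \SEQ\ Constraint}\label{s:grid}

Any solution can be extended by setting $X_{i+k}=X_i$. By appending fewer than $2k$ free variables, we may therefore assume that $k$ divides $n$ and $n\ge2k$. Put
\[
c_i=\lfloor il/k\rfloor-\lfloor(i-1)l/k\rfloor\in\{0,1\},\qquad
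S_i=\sum_{j\le i}(X_j-c_j).
\]
The window constraints become $0\le S_{i+k}-S_i\le u-l$.

Let $\delta=u-l+3$, $h=(n/k-1)\delta$ and $w=k+\delta$. The constant 3 only avoids degenerate grids. Take the cylindrical grid with vertices $(j,r)$, where $0\le j\le h$ and $r$ is read modulo $w$. For $0\le r\le k$, the vertex $(q\delta,r)$ stands for $S_{qk+r}$. We assign bounds as follows.
\begin{itemize}
\item For $1\le r\le k$ and $i=qk+r$, the edge from $(q\delta,r-1)$ to $(q\delta,r)$ has bounds $[\min X_i-c_i,\ \max X_i-c_i]$.
\item For $0\le r\le k$, the edge from $(j,r)$ to $(j+1,r)$ has bounds $[0,1]$ if $j\bmod\delta<u-l$, and $[0,0]$ otherwise.
\item All other grid edges have bounds $[-1,1]$.
\item For $0\le j<h$ and $0\le t<\delta$, we add a diagonal from $(j,k+t)$ to $(j+1,k+t+1)$ with bounds $[0,0]$.
\end{itemize}
For example, $\SEQ(1,2,3,[X_1,\dots,X_6])$ gives five rows and seven columns. Row 0 carries $S_0,\dots,S_3$ and row 4 carries $S_3,\dots,S_6$. Columns 0 to 3 enforce the four windows, and a chain of diagonals equates the two copies of $S_3$.

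Finally, we close each end of the cylinder with a triangulated \emph{cap}. We draw a \emph{chord} between columns 0 and $\lfloor w/2\rfloor$, halve the two resulting intervals recursively, and draw a chord over each new interval with at least two edges. A chord over $t$ edges has bounds $[-t,t]$, so it is redundant. The result is a graph $G$ drawn on the sphere, with $O(hw)=O(n\delta)$ vertices and faces of size at most four.

\begin{theorem}\label{t:grid}
The solutions of the \SEQ\ constraint are exactly the sequences $X_i=S_i-S_{i-1}+c_i$ read from feasible integer labellings of $G$.
\end{theorem}
\begin{proof}
In a feasible labelling, the diagonals give $(q\delta,k)$ and $((q+1)\delta,0)$ the same label, so each $S_i$ is well defined. The horizontal edges enforce the domains and the vertical edges enforce the windows.

Conversely, take a solution. For $0\le j\le\delta$ and $0\le r\le k$, put
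\[
y(q\delta+j,r)=\min(S_{qk+r}+j,\ S_{qk+r+k}).
\]
This is $S_{qk+r}$ for $j=0$ and $S_{qk+r+k}$ for $j\ge u-l$. Horizontal neighbours differ by at most one, so all bounds in columns 0 to $k$ hold. For $r=0$, the formula defines a sequence $\sigma(0),\dots,\sigma(h+\delta)$ with increments 0 or 1, and $y(j,k)=\sigma(j+\delta)$. Setting $y(j,k+t)=\sigma(j+\delta-t)$ for $0\le t\le\delta$ satisfies the remaining bounds. \qed
\end{proof}

Except on chords, all arc lengths lie in $\{-1,0,1\}$. Fixing a variable shortens one arc by one, and we call this a \emph{step}. With full domains the zero labelling is feasible. We will only take steps that assign a supported value, so $G$ never has a negative cycle.

\section{Maintaining Monge Matrices}

A prime denotes the value after a step. To \emph{maintain} a matrix is to list, after each step, the coefficients that changed. Initialization is handled as a change from the zero matrix. An entry is the sum of the coefficients in a quadrant. For a matrix with $O(N)$ rows and columns, a sparse two-dimensional segment tree therefore reads an entry or changes a coefficient in $O(\log^2N)$ time. With two copies we can read both old and new entries.

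Changing a coefficient adds a constant to a rectangle, and adding a constant to a rectangle changes at most four coefficients. Hence the following \emph{linear operations} cause $O(1)$ output changes per input change: addition, subtraction, transposition, reversal, extracting or assembling blocks, repeating one row or column, and zeroing a fixed set of coefficients.

Let $N\le V$. A changing matrix with $O(N)$ rows and columns is \emph{$(N,V)$-tame} if:
\begin{itemize}
\item its entries are $O(V)$ in absolute value, and adjacent entries differ by $O(1)$;
\item each entry changes by $O(1)$ in a step;
\item each row and column is declared \emph{dirty} in $O(V)$ steps and \emph{clean} in the others, and an entry does not increase when its row and column are clean.
\end{itemize}
The total variation of each entry over time is then $O(V)$.

\begin{lemma}\label{l:count}
Let $A$ be $(N,V)$-tame, with negative mass confined to a fixed set of $O(1)$ cells per strip. Then its coefficients change $O(NV)$ times in total.
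\end{lemma}
\begin{proof}
Each coefficient in row 0 or column 0 changes $O(V)$ times. Each mass is $O(1)$, and the masses in a strip telescope to $O(1)$. So their absolute values also sum to $O(1)$, and initialization makes $O(N)$ changes.

Let $\langle A,B\rangle$ be the sum, over all cells, of the mass of $A$ times the sum of the four entries of $B$. If a cell has nonnegative mass before and after a step and its mass changes, then it contributes at least one to $\Psi(A)=\langle A+A',|A-A'|\rangle$. Each exceptional cell changes $O(V)$ times and contributes $O(V)$ in absolute value over all steps. It thus suffices to bound the sum of $\Psi(A)$ over time. With $\Omega(A,B)=\langle A,B\rangle-\langle B,A\rangle$, we have
\begin{equation}\label{e:psi}
\Psi(A)=\langle A,A\rangle-\langle A',A'\rangle-\Omega(A,A')+2\langle A+A',(A'-A)^+\rangle .
\end{equation}
The first two terms telescope to $O(NV)$. The last is at most a constant times the absolute mass in strips next to dirty rows and columns, so it sums to $O(NV)$.

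For positions $p,q$, put $\omega(p,q)=A_pA'_q-A_qA'_p$. A cell with top row $a,b$ and bottom row $c,d$ contributes
\[
2\,[\omega(c,d)-\omega(a,b)+\omega(b,d)-\omega(a,c)]
\]
to $\Omega(A,A')$. Everything cancels except the terms $\pm2\omega(p,q)$ for adjacent positions on the border. Writing $\gamma=A_q-A_p$, we get
\begin{equation}\label{e:border}
\omega(p,q)=(\gamma+\gamma')(A_p-A'_p)+A'_p\gamma'-A_p\gamma .
\end{equation}
Over time this sums to $O(V\max|\gamma|)$. There are $O(N)$ border pairs, each with $\gamma=O(1)$. \qed
\end{proof}

Next we show how to find the changes in a minimum of two matrices.

\begin{lemma}\label{l:min}
Let $P$ and $Q$ be maintained matrices with $O(N)$ rows and columns. Suppose that, before and after an update, $J=P-Q$ is nondecreasing in both indices, and $H=\min(P,Q)$ is Monge with $O(1)$ mass per strip. If the update changes $c\ge1$ coefficients of $P$ and $Q$, and $e$ coefficients of $H$, then the latter can be listed in $O((c+e)\log^3N)$ time.
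\end{lemma}
\begin{proof}
Since $H=Q+J^-$, it suffices to list the nonzero coefficients of $g=(J')^--J^-$. There are at most $c+e$ of them.

We can \emph{scan} a row $i\ge1$, that is, list the nonzeros of $g^\square$ in it. They lie in column 0, at a changed coefficient of $Q$, or at one of the $O(1)$ cells of the strip where $H$ or $H'$ has mass. The difference of consecutive rows of a Monge matrix is monotone, so binary search finds these cells in $O(\log^3N)$ time. Columns are scanned in the same way.

Call a row or column of positive index a \emph{seed} if it contains a changed coefficient of $P$ or $Q$. Also call column $j$ a seed if $g(0,j)\ne g(0,j-1)$, and row $i$ a seed if rows $i-1$ and $i$ of $g$ differ in the last column. To find these extra seeds on either border line, locate the first position where $J$ or $J'$ is nonnegative. Before it, $g=J'-J$, which jumps only at seeds of the first kind. From it onwards $g$ is monotone, so binary search lists its jumps. We test the position itself directly. Each extra seed contains a nonzero of $g^\square$.

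We scan the seeds, and whenever we find a nonzero we scan its row and column, if these have positive index. No line is scanned twice, so the time bound holds.

Suppose that a nonzero $(i,j)$ with $i,j\ge1$ is missed. Choose one with $i$ smallest, and then $j$ largest. Its row and column are never scanned, so they are not seeds and all their nonzeros are missed. Hence $g^\square$ vanishes above $(i,j)$ and to its right. The border conditions now give
\[
g(i-1,j-1)=g(i-1,j)=g(i,j).
\]
As neither line is a seed, $J'-J$ is a constant $\varepsilon$ on this cell. There $g=(J+\varepsilon)^--J^-$ is a monotone function of $J$. Since $J(i-1,j-1)\le J(i,j-1)\le J(i,j)$, the fourth entry of $g$ equals the other three. Thus $g^\square(i,j)=0$, a contradiction.

A nonzero $(0,j)$ with $j\ge1$ makes column $j$ a seed. If $(i,0)$ with $i\ge1$ is a nonzero, then row $i$ is a seed or has another nonzero, so it is scanned. We test $(0,0)$ directly. \qed
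\end{proof}

For products we need a condition on the partial minima.

\begin{lemma}\label{l:prod}
Let $A$ and $B$ be maintained $(N,V)$-tame Monge matrices. Call a middle index dirty if it is dirty in either matrix. Suppose that for all $a\le b$,
\[
C_{ab}(x,y)=\min_{a\le m\le b}\,(A(x,m)+B(m,y))
\]
does not increase in a step in which $x$, $y$, $a$ and $b$ are clean. Then $A\otimes B$ is $(N,V)$-tame and can be maintained in $O(NV\log^4N)$ total time.
\end{lemma}
\begin{proof}
For tameness, also declare every line of the product dirty whenever the first or last middle index is dirty.

Put $R_m(x,y)=A(x,m)+B(m,y)$. This matrix has no mass. Build a balanced tree on the middle indices, in which $[a,b]$ has children $[a,m]$ and $[m,b]$ and leaves have $b=a+1$. At each node we maintain $U_{ab}=R_b-R_a$ and $W_{ab}=C_{ab}-R_a$. At the root, $W$ gives the product by linear operations.

A changed coefficient in column $m$ of $A$, or row $m$ of $B$, affects $U_{ab}$ only if $a<m\le b$, and then in one coefficient. By Lemma~\ref{l:count}, the matrices $U$ on each level change $O(NV)$ times. Moreover,
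\[
W_{a,a+1}=\min(0,U_{a,a+1}),\qquad W_{ab}=\min(W_{am},\ U_{am}+W_{mb}).
\]
The differences of the two arguments are $R_a-R_{a+1}$ and $C_{am}-C_{mb}$. They are nondecreasing in $x$ because $A(x+1,\cdot)-A(x,\cdot)$ is nonincreasing, and likewise in $y$. The masses of $W_{ab}$ are those of $C_{ab}$, which is Monge with adjacent entries differing by $O(1)$. So Lemma~\ref{l:min} applies. We run it only at nodes whose inputs changed. It remains to show that the matrices $W$ on one level change $O(NV)$ times in total.

For this count only, we pad the matrices. Let $\lambda=O(1)$ bound the differences of adjacent entries. Give $A$ a new first row $A(0,0)+\lambda m$ and a new last row $A(0,0)-\lambda m$. Give $B$ new first and last columns $B(0,0)+\lambda m$ and $B(0,0)-\lambda m$. Both stay Monge. The new lines are dirty whenever an original line of index 0 is. The padding ensures that
\begin{equation}\label{e:pad}
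C_{ab}=R_a\text{ on the first row and column},\qquad
C_{ab}=R_b\text{ on the last row and column}.
\end{equation}
Hence every coefficient of the unpadded $W_{ab}$ is the negative of a mass of the padded $C_{ab}$. The total mass of $C_{ab}$ is $2\lambda(b-a)$, which bounds its initial changes.

Extend the level to a partition of the middle range by including shallower leaves. We sum (\ref{e:psi}) over its matrices $C_{ab}$ and over time. The first two terms give $\sum O((b-a)V)=O(NV)$.

Let $\theta_m$ be the contribution of the first row and column to $\Omega(R_m,R'_m)$. Since $R_m$ has no mass, the last row and column contribute $-\theta_m$. By (\ref{e:pad}), $\Omega(C_{ab},C'_{ab})=\theta_a-\theta_b$. These terms therefore add up to $\Omega$ of the whole padded product. On its border, eight adjacent pairs differ by $O(N)$ and the others by $O(1)$. By (\ref{e:border}), the sum over time is $O(NV)$.

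Finally, consider the last term of (\ref{e:psi}). The $O(V)$ steps in which $a$ or $b$ is dirty cost $O(b-a)$ each. In other steps, only strips next to dirty lines contribute. By (\ref{e:pad}), the masses of the $C_{ab}$ in a given strip add up to the mass of the whole product in that strip. This is $O(N)$ for the four new strips and $O(1)$ for the others. As each line is dirty $O(V)$ times, the total is again $O(NV)$. \qed
\end{proof}

\section{Joining Distance Tables}

A product describes paths that cross a cut once. To handle repeated crossings, we need a more flexible object.

A \emph{table} has terminals arranged on a circle. Each is a source, a sink, or both (\emph{two-way}). The table gives an integer $D(x,y)$ for each source $x$ and sink $y$. We require $D(v,v)=0$ for two-way $v$, and
\begin{equation}\label{e:Q}
D(x_1,y_1)+D(x_2,y_2)\ \ge\ D(x_1,y_2)+D(x_2,y_1)
\end{equation}
whenever $x_1,x_2,y_1,y_2$ are met in this order in one turn around the circle, in either direction and with coincidences allowed. Taking $x_2=y_1$ gives the triangle inequality. By summation, it is enough to check the following for each source $x_1$ and the next source $x_2$ clockwise: the difference $D(x_2,\cdot)-D(x_1,\cdot)$ is nondecreasing on the clockwise arc from $x_2$ to $x_1$.

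In a strongly connected plane graph without negative cycles, the distances between the vertices along one face form a table. Indeed, the two paths on the left of (\ref{e:Q}) must meet, and we can exchange their tails.

We list rows anticlockwise and columns clockwise. A table is \emph{$(N,V)$-tame} if its terminals split into $O(1)$ intervals, called \emph{sides}, such that each side has terminals of one kind, each block between two sides is $(N,V)$-tame, and two-way terminals are never dirty. A block between different sides is Monge. In the block of a side with itself, only the cells with the same two terminals as rows and as columns can have negative mass. We call these \emph{diagonal cells}. By Lemma~\ref{l:count}, a tame table has $O(NV)$ coefficient changes.

\subsection{Zipping a Fold}

\begin{lemma}\label{l:arc}
Let $p,q$ be neighbouring two-way terminals of a table $D$, with $D(q,p)\ge0$. Then $D_1(x,y)=\min(D(x,y),\,D(x,p)+D(q,y))$ is a table.
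\end{lemma}
\begin{proof}
The triangle inequality gives $D_1(v,v)=0$. If both terms on the left of (\ref{e:Q}) use the same argument of the minimum, the inequality is immediate. By symmetry, we may otherwise assume that the left side is $D(x_1,p)+D(q,y_1)+D(x_2,y_2)$. The neighbours $p,q$ lie together on one of the two closed arcs between $x_2$ and $y_2$. If it is the arc through $y_1$, apply (\ref{e:Q}) to $x_1,x_2,p,y_2$. If it is the arc through $x_1$, apply it to $q,x_2,y_1,y_2$. In both cases the sum is at least $D_1(x_1,y_2)+D_1(x_2,y_1)$. \qed
\end{proof}

A \emph{fold} is an interval $M=\{-s,\dots,s\}$ of two-way terminals, numbered clockwise. To \emph{zip} it, we add arcs of length zero in both directions between $-i$ and $i$, for every $i$. We then keep only the \emph{outer} terminals, those not strictly inside $M$. Let $d$ be the restriction of $D$ to $M$, and let $d^{\rm z}$ be the distances obtained from $d$ and the new arcs. The result of zipping is
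\begin{equation}\label{e:zip}
D^{\rm z}(x,y)=\min\Big(D(x,y),\ \min_{p,q\in M}\big(D(x,p)+d^{\rm z}(p,q)+D(q,y)\big)\Big).
\end{equation}

In every fold we use, $d$ is the distance in a graph made of pieces of $G$ that contains each edge at most twice, and $-i$ and $i$ are copies of one vertex. So there is no negative cycle, and each entry of $d$ or $d^{\rm z}$ decreases by 0, 1 or 2 in a step. Then $D^{\rm z}$ is a table: discard terminal 0, apply Lemma~\ref{l:arc} in both directions to $\pm1$, merge these two terminals, and repeat. Since $-d(q,p)\le d^{\rm z}(p,q)\le d(p,q)$, formula (\ref{e:zip}) also shows that zipping preserves tameness.

We first deal with the outer minimum in (\ref{e:zip}). For any interval $M$ of two-way terminals, order the outer terminals clockwise, from the last terminal of $M$ round to the first.

\begin{lemma}\label{l:finish}
Let $D$ be a maintained $(N,V)$-tame table, and let $T$ be an $(N,V)$-tame table on the outer terminals. Suppose that $T(x,y)=\min(D(x,y),C(x,y))$ for $y\le x$, where
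\[
C(x,y)=\min_{p,q\in M}\,(D(x,p)+\kappa(p,q)+D(q,y))
\]
for some $\kappa$, which may have some infinite entries. Suppose that the same holds for $x\le y$ with a matrix $C^*$ of the same form. If $C$ and $C^*$ are maintained with $O(NV)$ changes, then $T$ can be maintained in $O(NV\log^3N)$ total time.
\end{lemma}
\begin{proof}
For $p,q\in M$, inequality (\ref{e:Q}) gives
\begin{align*}
D(q,y_2)-D(q,y_1)&\ge D(x,y_2)-D(x,y_1) &&(y_1<y_2\le x),\\
D(x_1,p)-D(x_2,p)&\ge D(x_1,y)-D(x_2,y) &&(y\le x_1<x_2).
\end{align*}
So in the region $y\le x$, the matrix $C-D$ is nondecreasing in our row and column orders. Refine the sides so that each is an interval of the outer order. For a block between different sides, Lemma~\ref{l:min} applies directly or in mirror image, and Lemma~\ref{l:count} bounds the changes.

In the block of a side with itself, the region $y\le x$ is the top left triangle. Obtain $\tilde D$ by zeroing all coefficients of this block of $D$ outside the triangle. Then $\tilde D=D$ on the triangle, and
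\[
\tilde D(x,y)=-\sum_{x\le t<y}D(t+1,t)\qquad(y\ge x).
\]
By the triangle inequality, $C-\tilde D$ is nondecreasing in the region $y\ge x$ as well. Since $C(x,x)\ge T(x,x)=0$, it is nonnegative there. Thus $\min(C,\tilde D)$ has the coefficients of $T$ on the triangle, mass $D(t+1,t)-T(t+1,t)\ge0$ on each diagonal cell, and no mass elsewhere. It is Monge, has $O(1)$ mass per strip, and changes $O(NV)$ times. Lemma~\ref{l:min} therefore maintains it, and with it $(C-\tilde D)^-$. This last matrix equals $T-D$ for $y\le x$ and is zero elsewhere. Adding it and its mirror counterpart to $D$ gives $T$. \qed
\end{proof}

\subsection{A Monge Kernel for a Fold}

The inner minimum in (\ref{e:zip}) is a product, but its middle factor need not be Monge. We replace that factor by a Monge matrix which depends only on $d$. Assume that the fold is \emph{plain}, meaning that consecutive terminals are joined by edges other than chords. Then $d$ is $(s,s)$-tame. For $m,q\in M$, define
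\[
Z(m,q)=\begin{cases}d(s,q)-d(s,m)&q\le m,\\ d(-s,q)-d(-s,m)&q\ge m,\end{cases}
\]
\[
\bar Z(q,m)=\begin{cases}d(q,s)-d(m,s)&q\le m,\\ d(q,-s)-d(m,-s)&q\ge m.\end{cases}
\]
Let $\kappa$ equal $d^{\rm z}$, except that $\kappa(s,-s)=-d(-s,s)$. This value is at most $d^{\rm z}(s,-s)$, as there is no negative cycle. The \emph{kernel} of the fold is
\[
K=Z\otimes\kappa\otimes\bar Z,
\]
with rows in increasing order and columns in decreasing order. Reflecting the circle gives a second kernel $K^*$.

We will compute $K$ by zipping an \emph{extended table} $\hat D$. It has new sources $\xi_m$ and new sinks $\eta_m$, in the clockwise order
\[
\xi_s,\dots,\xi_{-s},\ \ -s,\dots,s,\ \ \eta_s,\dots,\eta_{-s}.
\]
It equals $d$ on $M$, and its other entries are
\begin{gather*}
\hat D(\xi_m,q)=Z(m,q),\qquad \hat D(q,\eta_t)=\bar Z(q,t),\\
\hat D(\xi_m,\eta_t)=Z(m,s)-d(-s,s)+\bar Z(-s,t).
\end{gather*}
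Declare $\xi_m$ and $\eta_m$ dirty when one of $d(\pm s,m)$, $d(m,\pm s)$ or $d(-s,s)$ changes. This happens $O(s)$ times for each $m$.

\begin{lemma}\label{l:kernel}
$\hat D$ is an $(s,s)$-tame table, and each coefficient change in $d$ causes $O(1)$ coefficient changes in $\hat D$. Zipping $M$ in $\hat D$ leaves $K$ as the block from the $\xi_m$ to the $\eta_t$. In particular, $K$ is Monge and $(s,s)$-tame.
\end{lemma}
\begin{proof}
We check each pair of consecutive sources.
\begin{itemize}
\item For $\xi_{m+1},\xi_m$, the difference of rows is $d(s,m+1)-d(s,m)$ on the sinks $-s,\dots,m$. On all later sinks it is $d(-s,m+1)-d(-s,m)$. The second value is at least the first, by (\ref{e:Q}) for $s,-s,m,m+1$.
\item The rows of $\xi_{-s}$ and $-s$ are equal.
\item For $p,p+1\in M$, the difference at $\eta_t$ equals the difference at $s$ if $t>p$, and the difference at $-s$ if $t\le p$. So the monotonicity is inherited from $d$.
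\item For $s,\xi_s$, the relevant sinks are those of $M$, where the rows are equal.
\end{itemize}
Thus $\hat D$ is a table. Its entries are $O(s)$, and within a block adjacent entries differ by $O(1)$. Each is a signed sum of $O(1)$ entries of $d$, and the subtracted entries do not change when its terminals are clean. Hence $\hat D$ is tame.

A coefficient change in $d$ alters at most one increment $d(s,m+1)-d(s,m)$ and one increment $d(-s,m+1)-d(-s,m)$. Each alteration adds a constant to a rectangle of $Z$. The argument for $\bar Z$ is the same, and the last block is obtained by linear operations. The claim about $K$ follows from (\ref{e:zip}) and the definition of $\kappa$. \qed
\end{proof}

\begin{lemma}\label{l:zip}
Given a maintained $(N,V)$-tame table $D$ with a plain fold, $D^{\rm z}$ can be maintained in $O(NV\log^4N)$ total time.
\end{lemma}
\begin{proof}
Suppose first that $K$ and $K^*$ are maintained. Let $A$ be the block of $D$ from an outer side to $M$, and $B$ the block from $M$ to an outer side. Both are tame and Monge, and their orders on $M$ agree with those of $K$.

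For an outer source $x$, inequality (\ref{e:Q}) shows that $D(x,m)-d(-s,m)$ is nonincreasing in $m$ and that $D(x,m)-d(s,m)$ is nondecreasing. So $A(x,m)+Z(m,q)$ is nonincreasing for $m\le q$ and nondecreasing for $m\ge q$. Therefore
\begin{equation}\label{e:near}
\min_{a\le m\le b}(A(x,m)+Z(m,q))=
\begin{cases}
A(x,a)+Z(a,q)&q<a,\\
A(x,q)&a\le q\le b,\\
A(x,b)+Z(b,q)&q>b.
\end{cases}
\end{equation}
The symmetric identity holds for $\bar Z(q,m)+B(m,y)$. In particular, $A\otimes Z=A$ and $\bar Z\otimes B=B$. It follows that
\[
E:=K\otimes B=Z\otimes\kappa\otimes B,\qquad C:=A\otimes E=A\otimes\kappa\otimes B .
\]

Both products satisfy the hypothesis of Lemma~\ref{l:prod}. A partial minimum of $A\otimes E$ over $[a,b]$ is the minimum over $q$ of (\ref{e:near}) plus $(\kappa\otimes B)(q,y)$. If $x,y,a,b$ are clean, neither term increases, even if indices strictly between $a$ and $b$ are dirty. Here we use that $\kappa$ can increase only when $d(-s,s)$ changes, and then all indices are dirty. For $K\otimes B$, use the symmetric identity and the fact that a clean row of $Z\otimes\kappa$ does not increase. So we maintain $C$ in $O(NV\log^4N)$ time, and it changes $O(NV)$ times by Lemma~\ref{l:count}.

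For $y\le x$, inequality (\ref{e:Q}) for $x,-s,s,y$ gives
\[
D(x,s)+\kappa(s,-s)+D(-s,y)\ge D(x,y).
\]
Replacing $d^{\rm z}$ by $\kappa$ in (\ref{e:zip}) thus has no effect, and $D^{\rm z}=\min(D,C)$ in this region. The kernel $K^*$ handles $x\le y$. Lemma~\ref{l:finish} now maintains $D^{\rm z}$.

It remains to maintain the kernels. For $s=1$ they have constant size, and we recompute them when $d$ changes. For $s>1$, we form $\hat D$ and zip it in two stages. We first zip the inner fold of radius $\lfloor s/2\rfloor$ and merge its two ends. We then zip what remains of $M$, a plain fold of radius $\lceil s/2\rceil$. By Lemma~\ref{l:kernel} this yields $K$, and the mirror construction yields $K^*$. Given the kernels of the two smaller folds, each stage costs $O(s^2\log^4s)$ by the first part of the proof.

The smaller kernels depend only on the distances within the smaller folds. These are true graph distances, unaffected by the $\xi_m$ and $\eta_m$. So the constructions of $K$ and $K^*$ share their two recursive calls, and the constants in the definition of tameness do not grow with the depth. The total time satisfies
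\[
t(s)=t(\lfloor s/2\rfloor)+t(\lceil s/2\rceil)+O(s^2\log^4s).
\]
Hence $t(s)=O(s^2\log^4s)=O(NV\log^4N)$. \qed
\end{proof}

\section{Distance-Based Propagator for the \SEQ\ Constraint}

A \emph{disc} is the subgraph of $G$ consisting of a simple cycle and everything on one side of it. Its \emph{complement} is the disc on the other side, which also contains the cycle. The table of a disc records the distances within it between its boundary vertices. Its \emph{perimeter} counts a chord over $t$ edges as $t$, and every other boundary edge as 1. The entries of the table are bounded in absolute value by the perimeter.

\begin{theorem}\label{t:join}
Let two discs of $G$ meet in a boundary path, and let their union be a disc. Suppose that their boundaries have $O(1)$ chords, $N$ vertices and perimeter $V$ in total. If their tables are maintained, then the table of the union can be maintained in $O(NV\log^4N)$ time along a branch.
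\end{theorem}
\begin{proof}
Take disjoint copies of the discs and identify one end $v$ of the common path. A distance from one disc to the other is a distance to $v$ plus a distance from $v$. So linear operations give the table around the outer face of this graph, and the table is $(N,V)$-tame. The two copies of the path form a fold centred at $v$.

Split the path into $O(1)$ chords and chord-free subpaths, and zip them in order. For a chord-free subpath use Lemma~\ref{l:zip}. For a chord, discard the centre of the fold and add the two zero arcs one at a time, using Lemmas~\ref{l:arc} and~\ref{l:finish}. In that case $C(x,y)=C^*(x,y)=D(x,p)+D(q,y)$ is obtained by linear operations. \qed
\end{proof}

We now cut $G$ along a cycle into two discs, and repeatedly split discs along paths until only faces remain. The \emph{cost} of a split is the product $NV$ for its two parts.

\begin{lemma}\label{l:cut}
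This can be done with $O(1)$ chords on every boundary and total cost $O(hw\log(hw))$.
\end{lemma}
\begin{proof}
We split a rectangle with sides $\Theta(t)$ by repeatedly halving the longer side, and finally along diagonals. Each level costs $O(t^2)$, so the total is $O(t^2\log t)$. We split the part of a cap under a chord over $t$ edges along its two sub-chords, and recurse. This costs $O(t^2)$.

If $h\ge w$, first cut off the top cap. Divide the cylinder into bands of height $\Theta(w)$, and each band into two rectangles at columns 0 and $\lfloor w/2\rfloor$. Split off these rectangles one at a time from the top. The remainder is always a disc of perimeter $O(w)$, so these $O(h/w)$ splits cost $O(hw)$. The rectangles and the caps then cost $O(hw\log w)$.

If $h<w$, first cut along columns 0 and $\lfloor w/2\rfloor$ and the two chords joining them. Each part is bounded by two columns and two chords. While such a part has width $t>h$, split off its top and bottom triangles and cut along its middle column. This costs $O(ht)$ and gives two parts of the same shape, so each level costs $O(hw)$. We end with $O(w/h)$ parts of width $\Theta(h)$. Each is split into a rectangle and two parts of caps, and is finished at cost $O(h^2\log h)$. \qed
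\end{proof}

The propagator maintains the table of every disc in this decomposition and of its complement. The table of a face has constant size and is recomputed when one of its arcs changes. Suppose that $P$ is split into $P_1$ and $P_2$. Writing a bar for the complement, we have
\[
P=P_1\cup P_2,\qquad \bar P_1=\bar P\cup P_2,\qquad \bar P_2=\bar P\cup P_1 .
\]
Theorem~\ref{t:join} applies to all three unions. The first is evaluated bottom-up and the other two top-down, starting from the two initial discs, which are complements of each other. All the matrix operations together form an acyclic network. After a step we use a heap to run, in topological order, only the operations whose inputs changed.

\begin{theorem}\label{t:main}
For all $0\le l\le u\le k\le n$, DC on $\SEQ(l,u,k,[X_1,\dots,X_n])$ can be maintained deterministically in $O(n(u-l+1)\log^5n)$ total time along any branch, including initialization.
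\end{theorem}
\begin{proof}
For each variable $X_i$, choose a face $F$ containing its edge $(p,q)$. The complement $\bar F$ contains every edge of $G$, so its table holds the global distances $\dist(p,q)$ and $\dist(q,p)$. By Theorem~\ref{t:grid}, the least and greatest supported values of $X_i$ are
\[
c_i-\dist(q,p)\qquad\text{and}\qquad c_i+\dist(p,q).
\]
We read them initially and whenever this constant-size table changes, and prune accordingly. Since $X_i$ is Boolean, this enforces \emph{DC}.

We start with full domains and process assignments one at a time, including those present at the root. An unsupported assignment is reported as a failure before $G$ is changed. Any other assignment is a step. Values removed by the propagator need no step, as their removal is implied.

By Theorem~\ref{t:join} and Lemma~\ref{l:cut}, the total time is $O(hw\log^5n)$. This covers the $O(\log n)$ heap time for each operation run. Finally, $hw=O(n(u-l+1))$. \qed
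\end{proof}

\section{A Worst-Case Propagator for Arbitrary Bounds}

Theorem~\ref{t:main} is amortized over a branch, and backtracking may repeat an expensive step many times. We therefore give a separate propagator with a worst-case guarantee. It combines a perturbation of the arc lengths with the standard scheme for dynamic planar distances~\cite{FR,KMNS}. That scheme uses the following facts about a planar graph with $O(n)$ edges and a parameter $r$.
\begin{itemize}
\item In linear time, the edges can be divided into $O(n/r)$ pieces of size $O(r)$. Each has $O(\sqrt r)$ boundary vertices, lying on $O(1)$ of its faces~\cite{KMS}.
\item Given a feasible labelling of a piece, a representation of its boundary distances can be built in $\tilde O(r)$ time~\cite{FR,Klein}.
\item Given these representations and any feasible labelling of the boundary vertices, Dijkstra's algorithm on the union of the boundary distances runs in $\tilde O(n/\sqrt r)$ time and returns a shortest path tree~\cite{FR,KMNS}.
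\end{itemize}

Assume $u>0$ and $l<k$, since otherwise all variables are forced from the start. Take vertices $0,\dots,n$ for the prefix sums of the $X_i$. Add edges $(i-1,i)$ with bounds $[0,1]$ and edges $(i,i+k)$ with bounds $[l,u]$. Drawn on a spiral with $k$ vertices per turn, this graph is planar. A variable with bounds $[0,1]$ is forced iff one of its two arcs lies on a cycle of length zero, and that arc determines the value.

We \emph{mark} both arcs of every unfixed variable. To obtain the \emph{perturbed} lengths, multiply all lengths by $L=2n+2$ and subtract one from each marked arc. A simple cycle has fewer than $L$ marks. So in a feasible system, a simple cycle has negative perturbed length iff it has original length zero and carries a mark. Thus \emph{DC} is equivalent to the absence of negative perturbed cycles.

\begin{theorem}\label{t:worst}
For all $0\le l\le u\le k\le n$, after $\tilde O(n)$ preprocessing, DC on the \SEQ\ constraint can be maintained deterministically in $\tilde O(n^{2/3})$ worst-case time for each variable fixed by the solver or by the propagator. Undoing these changes has the same cost.
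\end{theorem}
\begin{proof}
Take $r=n^{2/3}$. For the perturbed lengths, we store a feasible labelling of each piece, and another of the set of all boundary vertices. Initially $y(i)=\lfloor iL(l+u)/(2k)\rfloor$ serves for all of them: its increments lie in $[1,L-1]$, and $y(i+k)-y(i)=L(l+u)/2$. Unmarking a variable only lengthens arcs. It keeps the labellings feasible and requires rebuilding one piece.

An assignment to a fixed variable is accepted or rejected at once. An assignment to an unfixed variable is supported, and calls for shortening one arc $p\to q$ by $L$. We unmark the variable but postpone the shortening. We compute the distances from $q$ to all boundary vertices and to all vertices of the piece containing the arc. This takes one Dijkstra search in the piece, one on the boundary distances and another in the piece, so $\tilde O(n^{2/3})$ time.

Suppose that a shortest path from $q$ to $p$ would close a negative perturbed cycle with the shortened arc. Since the assignment is supported, this cycle has unperturbed length zero and carries a mark. A path inside a piece carries a mark iff its perturbed length is not divisible by $L$. We can therefore identify a piece in which the path has a mark, and find a marked arc with one search there. Cycles of perturbed length zero carry no marks, so this arc lies on a simple shortest path. Its variable is forced by the assignment. We prune the other value, unmark the variable and recompute the distances. Its bounds need not be tightened, since the assignment implies the pruning.

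When no negative cycle would be closed, we shorten the arc. The last distances from $q$ remain feasible, so we store them as the labellings of the boundary and of this piece, and rebuild the piece. There is now no negative perturbed cycle, and hence the constraint is \emph{DC}. Every round but the last fixes a variable, which gives the time bound. \qed
\end{proof}

\section{Conclusion}

We have shown that \emph{DC} on the \SEQ\ constraint can be maintained in $O(n(u-l+1)\log^5n)$ time along a branch. When $u-l$ is at most polylogarithmic, this replaces the quadratic bound of Maher {\it et al.} by one within logarithmic factors of the time needed to read the assignments. For arbitrary bounds, a second propagator takes $\tilde O(n^{2/3})$ worst-case time per assigned or pruned variable. We have not implemented either propagator, and make no claim about their speed in practice. We leave open whether the factor $u-l+1$ can be removed from the deterministic bound.

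\end{document}
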